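# A Superlinear Integrality Gap for Vertex-Connectivity Network Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the set-pair linear programming relaxation of survivable network design in undirected graphs, where given pairs of vertices must be joined by $k$ vertex-disjoint paths. Chakraborty, Chuzhoy and Khanna showed that its integrality gap is $\tilde\Omega(k^{1/3})$. Our main result is a gap of $k^{3/2-o(1)}$, on graphs with $2^{O(k)}$ vertices. It holds already for subset $k$-vertex connectivity with at most $k$ terminals. The relaxation is therefore polynomially weaker for general demands than for a single source, where its gap is $O(k\log k)$.

The exponent $3/2$ is exact when failures are confined to a given set of $h$ vertices that includes the terminals: every fractional solution can then be rounded at a loss of $O(h^{3/2}\log^2 h)$. Our construction also gives two nearly tight bounds. Single-source instances with $n$ vertices and $k=\Theta(n)$ can have gap $\Omega(n/\log^2 n)$. With vertex costs and at most $k$ terminals, the flow relaxation has gap $k^{2-o(1)}$.

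**Keywords:** Network Design, Vertex Connectivity, Integrality Gap, Approximation Algorithms.

## 1. INTRODUCTION

A network is often required to keep certain pairs of vertices connected after some of its components fail. The *survivable network design problem* (SNDP) asks for the cheapest way to guarantee this. Its input is an undirected graph with edge costs and a requirement $r_{uv}$ for each pair of vertices. A solution is a subgraph with $r_{uv}$ disjoint paths between each $u$ and $v$. The paths are edge-disjoint in EC-SNDP and internally vertex-disjoint in VC-SNDP. Following [5], we call the case of VC-SNDP with requirements in $\{0,k\}$ the *$k$-vertex connectivity* problem.

Two special cases have received particular attention. Each is specified by a set $T$ of *terminals*. In the *single-source* problem, one terminal must be $k$-connected to all the others. In the *subset* problem, every two terminals must be $k$-connected.

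Algorithms for these problems are usually analyzed against a cut-based linear program. Jain [13] proved that for EC-SNDP this program has integrality gap 2. Its counterpart for vertex connectivity is the *set-pair relaxation* of Frank and Jordán [11]. Fleischer, Jain and Williamson [10] showed that its gap is also 2 when $k\le 2$.

For larger $k$, Chakraborty, Chuzhoy and Khanna [5] rounded the set-pair relaxation to obtain a $k^{O(k^2)}\log^4 n$-approximation for the single-source problem. Nutov [21] brought the ratio down to $O(k\log k)$. Building on work of Laekhanukit [15], he obtained the same ratio for the subset problem when $|T|\ge 2k$ [22]. Both bounds are relative to the relaxation. When $|T|\le k$, treating each pair separately gives $O(k^2)$. For general demands the best published ratio is $O(k^3\log|T|)$, due to Chuzhoy and Khanna [8]. Long, Mahabadi and Tarnawski [18] recently achieved $O(k+\log n)$ when a $(k-1)$-connected spanning subgraph is given for free. Several special cases thus have a nearly linear dependence on $k$, and it is natural to ask whether the gap is $\tilde O(k)$ in general.

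Known lower bounds are consistent with this possibility. Kortsarz, Krauthgamer and Lee [14] proved $2^{\log^{1-\epsilon}n}$-hardness for polynomially large $k$. The authors of [5] proved $k^{\Omega(1)}$-hardness and an integrality gap of $\Omega(k^{1/3}/\log k)$. After work of Laekhanukit [16] and Manurangsi [19], Minzer and Zheng [20] raised the hardness to $k^{1/3-\epsilon}$, under randomized reductions. For directed graphs, a gap of $\tilde\Omega(k)$ is known [7]. The gap instance of [5] has $k=\Theta(n)$, as do the instances obtained from directed graphs by the reduction of Lando and Nutov [17]. Since the gap is always $O(n)$, no such instance can give a superlinear bound.

### Results.

Our main result answers the question in the negative.

**Theorem 1** *For every sufficiently large $k$, there is an instance of subset $k$-vertex connectivity on which the set-pair relaxation has integrality gap at least $k^{3/2}/2^{O(\sqrt{\log k})}$. The instance has at most $k$ terminals, $2^{O(k)}$ vertices, and edge costs in $\{0,1\}$.*

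To our knowledge, this is the first lower bound for the relaxation that is superlinear in $k$. It has two consequences.

- The $O(k\log k)$ bound on the single-source gap does not extend to general demands.
- The restriction to many terminals in [15, 22] cannot be removed by any analysis relative to this relaxation.

The gap also survives $n^{1-o(1)}$ rounds of the Sherali–Adams hierarchy (Corollary 4.1).

Our next result shows that $3/2$ is the right exponent when few vertices can fail.

**Theorem 2** *Let $x$ be a feasible solution to the set-pair relaxation, and let $U$ be a set of $h$ vertices that contains all terminals. There is a subgraph of cost $O(h^{3/2}\log^2 h)$ times the cost of $x$ in which no set of fewer than $k$ vertices of $U$ separates a demand pair. The exponent $3/2$ cannot be lowered.*

The construction behind Theorem 1 gives two further bounds, each nearly tight.

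**Theorem 3** *For every sufficiently large $k$, there is a single-source instance with $n=\Theta(k)$ vertices on which the set-pair relaxation has gap $\Omega(k/\log^2k)=\Omega(n/\log^2 n)$.*

This matches both the $O(k\log k)$ bound of [21] and the general $O(n)$ bound, up to polylogarithmic factors.

**Theorem 4** *For subset $k$-vertex connectivity with costs on vertices and at most $k$ terminals, the integrality gap of the flow relaxation lies between $k^2/2^{O(\sqrt{\log k})}$ and $\binom k2$.*

These results concern relaxations, and we claim no new hardness of approximation. When all vertices can fail, the gap for the subset problem with edge costs remains between $k^{3/2-o(1)}$ and $O(k^2)$.

### Techniques.

Theorem 1 multiplies two sources of weakness in the relaxation.

The first contributes a factor of about $k$. As in [5, 14], each demand pair receives $k-1$ paths for free, and these paths constrain the last one. We use them to let the two terminals program a switching network through which the last path must travel. The path crosses $O(\log k)$ stages. Each stage offers about $k$ *channels*, and consecutive stages are joined by cyclic shifts that depend on the demand. The shifts play the role of the random matchings in [5]. A fractional solution spreads one unit of flow over the channels, while an integral solution must buy a constant fraction of them.

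The second contributes a factor of about $\sqrt k$. We build an undirected gadget that contains $k$ channels. Fractionally, all of them together cost about as much as one. Integrally, each costs about $1/\sqrt k$ times that amount.

The difficulty is to combine the two without increasing $k$. We need about $k$ gadgets, and hence about $k^2$ channels, but every entry or exit point of a channel uses up a unit of connectivity. So only about $k$ such points are available, and a path must still be unable to enter through one channel and leave through another. We achieve this by placing the points in a high-dimensional grid. The channels of a gadget are diameters of a sphere, and those of a demand run between two parallel hyperplanes. This use of convexity descends from Behrend [3], and from the constructions of graphs with many large induced matchings by Ruzsa and Szemerédi [23] and by Alon, Moitra and Sudakov [1].

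For Theorem 2, we sample pairs of vertices of $U$ according to their effective resistances. We then connect all sampled pairs together, using the cancellation that occurs when undirected flows are added with random signs.

## 2. PRELIMINARIES

### Problem Statement.

An instance consists of an undirected $n$-vertex graph $G=(V,E)$, edge costs $c_e\ge0$, an integer $k$, and a set of *demand pairs*. The vertices of these pairs form the terminal set $T$. Two vertices are *$k$-connected* if there are $k$ internally vertex-disjoint paths between them. We seek a cheapest edge set that makes every demand pair $k$-connected.

Edges of cost 0 are called *free*. An edge set *connects* two vertex sets if it contains a path from one to the other. We write $c(x)=\sum_e c_ex_e$.

### LP Relaxation.

A *set-pair* is a pair $W=(W_L,W_R)$ of disjoint vertex sets such that some demand pair has one vertex in each. Let $\delta(W)$ be the set of edges between $W_L$ and $W_R$. The relaxation is

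$$
\begin{aligned}
\text{(LP)}\qquad \min\ & c(x)\\
\text{s.t. }\ & \textstyle\sum_{e\in\delta(W)}x_e\ \ge\ k-|V\setminus(W_L\cup W_R)| &&\text{for every set-pair } W,\\
&0\le x_e\le 1 &&\text{for every } e\in E.
\end{aligned}
$$

The *gap* of an instance is the ratio of its integral optimum to the optimum of (LP). We verify fractional solutions with the following observation.

**Lemma 2.1** *Let $x\in[0,1]^E$. Suppose that each demand pair has a distribution over $k$-tuples of internally disjoint paths that uses every edge $e$ with probability at most $x_e$. Then $x$ is feasible for (LP).*

*Proof.* Fix a set-pair $W$ and a demand pair that it splits, and let $X=V\setminus(W_L\cup W_R)$. In each tuple at least $k-|X|$ paths avoid $X$, and these use distinct edges of $\delta(W)$. Now take expectations. □

The next bound follows from standard randomized rounding. Its proof is in the appendix.

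**Lemma 2.2** *Every instance has gap $O(n)$.*

## 3. Integrality Gap for Subset k-Vertex Connectivity

In this section we prove Theorem 1. Section 3.1 shows that vertex connectivity can simulate a switching network. Section 3.2 builds such a network from copies of a *layer*, and Section 3.3 builds the layer from copies of a gadget. The gadget is constructed last, in Section 3.4.

### 3.1 Switching Networks

A *switching network* consists of the following.

- An undirected graph $\Gamma$ whose edges have cost 1.
- A set of additional nodes, called *relays*, including two distinct relays $\mathsf{start}$ and $\mathsf{end}$.
- A set of directed *arcs*. Each joins two relays, or a relay and a vertex of $\Gamma$. Some arcs between relays are *source-controlled*, and some others are *sink-controlled*.
- A set $T_1$ of *sources* and a set $T_2$ of *sinks*, with $T=T_1\cup T_2$. Each source closes a specified subset of the source-controlled arcs. Each sink closes a specified subset of the sink-controlled arcs.

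A *route* for $(s,t)\in T_1\times T_2$ is a simple path from $\mathsf{start}$ to $\mathsf{end}$ that uses no arc closed by $s$ or $t$. It traverses arcs forward, and edges of $\Gamma$ in either direction. The *size* of the network is the number of relays plus the number of controlled arcs. The graph $\Gamma$ does not count toward the size.

**Lemma 3.1** *Consider a switching network of size $\omega$, and let $k=\omega+|T|+1$. We can add to $\Gamma$ a set $U\supseteq T$ of fewer than $4k$ vertices, and some free edges, so that the following holds for every $F\subseteq E(\Gamma)$. In the graph formed by $F$ and the free edges:*

*(a) any two sources are $k$-connected, and so are any two sinks;*

*(b) if $(s,t)\in T_1\times T_2$ has a route whose edges lie in $F$, then $s$ and $t$ are $k$-connected;*

*(c) if it has no such route, then some $k-1$ vertices of $U$ separate $s$ from $t$.*

*Proof.* Subdivide each controlled arc by a new relay, and say that a terminal closes this relay if it closes the arc. There are now $\omega$ relays, and every arc has an original relay as one of its ends.

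As in [17], we split each relay $p$ into two vertices $p^-$ and $p^+$. For $v\in V(\Gamma)$, write $v^-=v^+=v$. We also add the terminals, a twin $u'$ for each terminal $u$, and two sets $Y_1,Y_2$ of $k$ vertices each. This makes $4k-2$ new vertices. The free edges are as follows.

- There is an edge $p^-p^+$ for each relay $p$, and an edge $u^+v^-$ for each arc $(u,v)$.
- For each relay $p$, a source is adjacent to $p^-$ if it closes $p$, and to $p^+$ otherwise. Every source is also adjacent to $\mathsf{start}^-$.
- For each relay $p$, a sink is adjacent to $p^+$ if it closes $p$, and to $p^-$ otherwise. Every sink is also adjacent to $\mathsf{end}^+$.
- The twin of a source is adjacent to that source and to all sinks. The twin of a sink is adjacent to that sink and to all sources.
- Each vertex of $Y_i$ is adjacent to all of $T_i$.

The sets $Y_1$ and $Y_2$ give (a).

For (b), we first list one path for each terminal. For $s$ and $t$ themselves, take $(s,s',t)$ and $(s,t',t)$. For another source $u$, take $(s,y,u,u',t)$ with $y\in Y_1$. For another sink $u$, take $(s,u',u,y,t)$ with $y\in Y_2$. The vertices $y$ are chosen to be distinct.

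Each relay $p$ off the route gives one more path. It is $(s,p^-,t)$ if $s$ closes $p$, it is $(s,p^+,t)$ if $t$ closes $p$, and it is $(s,p^+,p^-,t)$ otherwise.

Finally, let $p_1=\mathsf{start},p_2,\dots,p_r=\mathsf{end}$ be the relays on the route. They give $r+1$ paths. Two of them are $(s,p_1^-,t)$ and $(s,p_r^+,t)$. For each $j<r$, a further path goes from $s$ to $p_j^+$, follows the route to $p_{j+1}^-$, and ends at $t$. Altogether we have $|T|+\omega+1=k$ internally disjoint paths.

For (c), call a relay *open* if neither $s$ nor $t$ closes it. Let $Z$ be the set of open relays and vertices of $\Gamma$ that can be reached from $\mathsf{start}$ along arcs and edges of $F$, without passing through a closed relay. Then $\mathsf{end}\notin Z$. We partition the vertices into $W_L$, $X$ and $W_R$. The relays are placed as follows.

| Relay $p$ | $p^-$ | $p^+$ |
|---|---|---|
| in $Z$ | $X$ | $W_L$ |
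| open, not in $Z$ | $W_R$ | $X$ |
| closed by $s$ | $X$ | $W_R$ |
| closed by $t$ | $W_L$ | $X$ |

The set $X$ also contains $s'$, $t'$ and $T\setminus\{s,t\}$, so $|X|=k-1$. The set $W_L$ also contains $s$, $Y_1$, $Z\cap V(\Gamma)$, and the twins of the sinks other than $t$. All remaining vertices are in $W_R$.

Consider the edge $u^+v^-$ of an arc $(u,v)$. If $u^+\in W_L$, then $u\in Z$. Hence $v$ is in $Z$ or is closed, and $v^-\notin W_R$. If $u^+\in W_R$ and $v^-\in W_L$, then neither $u$ nor $v$ is an original relay, which is impossible. So this edge does not join $W_L$ to $W_R$.

No other edge does so either. An edge of $F$ has both ends or neither end in $Z$, and every edge $p^-p^+$ meets $X$. Every remaining edge is incident to a terminal, so it suffices to consider $s$ and $t$. Since $\mathsf{start}^-$ and $\mathsf{end}^+$ lie in $X$, the placement above gives $s$ no neighbor in $W_R$, and $t$ no neighbor in $W_L$. Thus $X$ separates $s$ from $t$. □

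We use the rearrangeable networks of Beneš [4]. For every $N\ge2$ there is an acyclic digraph with $O(N\log N)$ nodes and arcs, with $N$ inputs of in-degree 0 and $N$ outputs of out-degree 0, in which every bijection from inputs to outputs is realized by node-disjoint paths.

A *connector* between two sets of at most $N$ relays is a copy of this digraph, with the first set among its inputs and the second among its outputs. Its nodes are relays, and its arcs are either all source-controlled or all sink-controlled. A terminal *sets* the connector to a partial matching by closing every arc outside the paths that realize the matching. An input then reaches the output matched to it, if there is one, and no other output.

### 3.2 Instance Description

A *layer* consists of a graph $\Gamma_0$ with unit edge costs, an index set $\Omega$ of size $N$, and vertex sets $\mathrm{In}(a),\mathrm{Out}(a)\subseteq V(\Gamma_0)$ for $a\in\Omega$. It also has $M$ pairwise disjoint *blocks*. Each block is a set of $L\ge2$ pairs $(a,b)\in\Omega^2$, called *channels*. An edge set *serves* the channel $(a,b)$ if it connects $\mathrm{In}(a)$ to $\mathrm{Out}(b)$.

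We require three properties, for some $y\in[0,1]^{E(\Gamma_0)}$ and some $\gamma>0$.

**P1.** If $(a,b)$ and $(a',b')$ are distinct channels of one block, then no component of $\Gamma_0$ meets both $\mathrm{In}(a)$ and $\mathrm{Out}(b')$.

**P2.** Each channel $(a,b)$ has a distribution over paths from $\mathrm{In}(a)$ to $\mathrm{Out}(b)$ that uses every edge $e$ with probability at most $y_e$.

**P3.** An edge set that serves $j$ channels has at least $\gamma j$ edges.

By P1 and P2, the paths of different channels of a block lie in different components. For the same reason, these channels have distinct first coordinates and distinct second coordinates. In particular, $L\le N$.

**Lemma 3.2** *Given a layer, there is a $k_0=O(N\log^2N+M)$ such that for every $k\ge k_0$, some instance of subset $k$-vertex connectivity has gap at least*
$$\frac{\gamma L^2M}{4\,c(y)}.$$
*The instance has $O(|V(\Gamma_0)|\log L+k)$ vertices and fewer than $k$ terminals, of which $M$ are sources. The bound also holds if the only demands are the source-sink pairs.*

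The rest of this subsection proves the lemma. Let $\ell=2\lceil\log_2(2L)\rceil$.

**Claim 1** *There is a set $\mathcal A\subseteq\mathbb Z_L^\ell$ of at most $\ell L+1$ vectors with the following property. Let $Z_1,\dots,Z_\ell\subseteq\mathbb Z_L$. If for every $\alpha\in\mathcal A$ some $z\in\mathbb Z_L$ satisfies $z+\alpha_j\in Z_j$ for all $j$, then $\sum_j|Z_j|>\ell L/4$.*

*Proof.* Fix sets with $\sum_j|Z_j|\le\ell L/4$. At least $\ell/2$ of them have size at most $L/2$. For a uniformly random $\alpha$, a suitable $z$ therefore exists with probability at most $L2^{-\ell/2}\le1/2$. Draw $\ell L+1$ independent vectors, and take a union bound over the at most $2^{\ell L}$ choices of the sets. □

**Construction.** The switching network has $\ell$ stages. Stage $j$ contains a copy $\Gamma_j$ of $\Gamma_0$, and $\Gamma$ is the disjoint union of these copies.

For each $a\in\Omega$, the stage has an *entry relay*, with arcs to all vertices of $\mathrm{In}(a)$, and an *exit relay*, with arcs from all vertices of $\mathrm{Out}(a)$. The stage also has two rows $I_j$ and $O_j$ of relays, each indexed by $\mathbb Z_L$. One source-controlled connector leads from $I_j$ to the entry relays, and another from the exit relays to $O_j$.

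For $j<\ell$, a sink-controlled connector leads from $O_j$ to $I_{j+1}$. There are arcs from $\mathsf{start}$ to all of $I_1$, and from all of $O_\ell$ to $\mathsf{end}$.

There is one source for each block. Number the channels of the block as $(a_z,b_z)$, for $z\in\mathbb Z_L$. In every stage, this source sets its two connectors to $z\mapsto a_z$ and $b_z\mapsto z$. There is one sink for each $\alpha\in\mathcal A$. It sets the connector from $O_j$ to $I_{j+1}$ to $z\mapsto z+\alpha_{j+1}-\alpha_j$.

The network has size $O(\ell N\log N)$, and there are at most $M+\ell L+1$ terminals. Lemma 3.1 turns it into an instance with requirement $k_0=O(N\log^2N+M)$. Adding isolated relays gives any larger $k$.

Consider a route for a given block and a given vector $\alpha$. Suppose it enters stage $j$ at position $z_j$ of $I_j$. It must continue to the entry relay $a_{z_j}$ and then into $\Gamma_j$. It can leave the stage only through an exit relay $b_{z'}$ of the same block, and P1 forces $z'=z_j$. Hence a route is given by a value $z\in\mathbb Z_L$ together with, for each $j$, a path in $\Gamma_j$ that serves channel $z+\alpha_j$ of the block. Conversely, every such choice gives a route.

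**Fractional Solution.** Set $x_e=1$ on free edges, and $x_e=y_e/L$ on the edges of each $\Gamma_j$. The cost is $\ell\,c(y)/L$.

For a source-sink pair, choose $z$ uniformly at random, and choose the path in each stage according to P2. A given edge of $\Gamma_j$ can be used by only one channel of the block, and that channel is chosen with probability $1/L$. So the route uses $e$ with probability at most $x_e$. Applying Lemma 3.1(b) to the edge set of the route gives $k$ disjoint paths that use no other edge of $\Gamma$. The remaining pairs of terminals need only free edges. By Lemma 2.1, $x$ is feasible.

**Integral Solution.** Let $F$ be the set of edges of $\Gamma$ in a feasible solution. By Lemma 3.1(c), every source-sink pair has a route in $F$. Fix a block, and let $Z_j$ be the set of its channels that $F$ serves in stage $j$. Claim 1 gives $\sum_j|Z_j|>\ell L/4$.

Summing over the blocks and applying P3 in each stage, we get $|F|\ge\gamma\ell LM/4$. Dividing by the fractional cost proves Lemma 3.2. □

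### 3.3 Layer Description

The layer is made of copies of the following gadget, whose construction we postpone to Section 3.4.

**Lemma 3.3** *For every $m\ge2$, there is a $2m$-regular graph $D$ on $2^{\Theta(m\log m)}$ vertices, with vertex sets $A_1,B_1,\dots,A_m,B_m$, such that:*

**G1.** *For each $i$, there are at least $|E(D)|/(16m)$ edge-disjoint paths from $A_i$ to $B_i$.*

**G2.** *An edge set that connects $A_i$ to $B_i$ for $j$ values of $i$ has $\Omega\big(j\sqrt{m/\log m}\big)$ edges.*

Let $d$ be a large integer, let $\Omega=\{1,\dots,2^d\}^d$, and let $N=|\Omega|=2^{d^2}$. Squared Euclidean distances in $\Omega$ take at most $d4^d$ values. So for some $\rho$, the set
$$\mathcal K=\{(a,b)\in\Omega^2:\ \|a-b\|^2=\rho\}$$
has at least $N^2/(d4^d)$ elements.

**The graph.** The sums $w=a+b$ with $(a,b)\in\mathcal K$ take at most $2^dN$ values. For each value $w$, take a copy $D_w$ of the gadget with $m=N$. Index its pairs of sets by $\Omega$, and denote them by $(A_{w,a},B_{w,a})$. The graph $\Gamma_0$ is the disjoint union of these copies, and
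$$\mathrm{In}(a)=\bigcup_{b:\,(a,b)\in\mathcal K}A_{a+b,\,a},\qquad\qquad \mathrm{Out}(b)=\bigcup_{a:\,(a,b)\in\mathcal K}B_{a+b,\,a}.$$

**The blocks.** Group the pairs $(a,b)\in\mathcal K$ according to the vector $b-a$ and the number $\langle a,b-a\rangle$. There are at most $2^dN\cdot2d4^d=2d8^dN$ groups. Let
$$L=\left\lfloor\frac{|\mathcal K|}{4d8^dN}\right\rfloor=N\cdot2^{-O(d)}.$$
Cut each group into blocks of exactly $L$ pairs, discarding fewer than $L$ pairs from each group. At most half of $\mathcal K$ is discarded. The number $M$ of blocks therefore satisfies
$$LM\ge|\mathcal K|/2=N^2\cdot 2^{-O(d)}\qquad\text{and}\qquad M\le N^2/L=N\cdot 2^{O(d)}.$$

**Claim 2** *If $D_w$ meets both $\mathrm{In}(a)$ and $\mathrm{Out}(b)$, then $\|a-b\|^2\le\rho$. Equality holds only if $w=a+b$.*

*Proof.* Both $(a,w-a)$ and $(w-b,b)$ are in $\mathcal K$, so $\|2a-w\|^2=\|2b-w\|^2=\rho$. The parallelogram law then gives $\|a-b\|^2+\|a+b-w\|^2=\rho$. □

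We now verify P1–P3. Let $(a,b)$ and $(a',b')$ be distinct channels of a block. Then $b-a=b'-a'$, and this vector is orthogonal to the nonzero vector $a'-a$. Hence
$$\|b'-a\|^2=\rho+\|a'-a\|^2>\rho.$$
By Claim 2, no gadget meets both $\mathrm{In}(a)$ and $\mathrm{Out}(b')$. This proves P1.

Next consider a single channel $(a,b)$, and let $w=a+b$. By Claim 2, $D_w$ is the only gadget that meets both $\mathrm{In}(a)$ and $\mathrm{Out}(b)$. It meets them in exactly $A_{w,a}$ and $B_{w,a}$. Serving the channel thus means connecting these two sets, and different channels give different indices $(w,a)$. So G2 gives P3 with $\gamma=\Omega(\sqrt{N/\log N})$.

Choosing one of the paths of G1 uniformly at random gives P2 with $y_e=16N/|E(D)|$. Summing over the gadgets, $c(y)\le16N\cdot2^dN$.

Lemma 3.2 now yields a gap of at least
$$\frac{\gamma\cdot L\cdot LM}{4\,c(y)}\ \ge\ \frac{\sqrt N\cdot N\cdot N^2}{N^2}\cdot2^{-O(d)}\ =\ N^{3/2}\cdot2^{-O(d)}$$
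for every $k\ge N2^{C_0d}$, where $C_0$ is an absolute constant. Given a large $k$, take the largest $d$ with $2^{d^2+C_0d}\le k$. Then $d\le\sqrt{\log_2k}$ and $N\ge k\cdot2^{-O(d)}$, so the gap is at least $k^{3/2}/2^{O(\sqrt{\log k})}$. The number of vertices is $2^{O(N\log N)}\le 2^{O(k)}$. This proves Theorem 1, given Lemma 3.3.

### 3.4 Gadget Construction

Lemma 3.3 is an integrality gap of $\Omega(\sqrt{m/\log m})$ for undirected set connectivity with $m$ pairs. The gap for that problem is polylogarithmic in the size of the instance [6], so the gadget must be very large. Related lower bounds are the polylogarithmic gap for group Steiner tree [12], and the square-root gap for directed Steiner tree [25], which also uses exponentially large graphs.

We assign a vector in $\{\pm1\}^m$ to each edge of a graph of high girth. Each coordinate will increase steadily along its own family of paths. No short walk, however, will make much progress in many coordinates at once.

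**The base graph.** By the theorem of Erdős and Sachs [9], there is a $2m$-regular graph $D_0$ with girth at least $9m$ and $m^{O(m)}$ vertices. At each vertex, label the incident edges $e_1,\dots,e_m,f_1,\dots,f_m$. For each $i\in\{1,\dots,m\}$, the *$i$-th pairing* at this vertex matches $e_r$ with $f_{r+i}$, with indices modulo $m$. Two edges are matched in at most one pairing.

Following the $i$-th pairings partitions $E(D_0)$ into closed trails, each of length at least $9m$. Cut each trail into consecutive pieces of length at least $4m$ and less than $8m$. We call these pieces *$i$-segments*. By the girth bound, each of them is a path.

We will choose a direction for every segment. For an edge traversed from $u$ to $v$, let $\xi_i(u,v)=1$ if this agrees with the direction of its $i$-segment, and let $\xi_i(u,v)=-1$ otherwise. This defines a vector $\xi(u,v)=-\xi(v,u)$ in $\{\pm1\}^m$. For a walk $P$, let $\xi(P)$ be the sum of these vectors over its steps.

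**Claim 3** *The directions can be chosen so that every walk $P$ of at most $m$ steps has $\|\xi(P)\|_1\le\beta$, where $\beta=Cm^{3/2}\sqrt{\ln m}$ and $C$ is an absolute constant.*

*Proof.* The edges of such a walk form a tree, so its vector equals that of the path between its ends in this tree. It therefore suffices to consider paths.

Direct the segments independently and uniformly at random, and fix a path $P$ with at most $m$ edges. Let $Q$ range over the segments, for all $i$, that share an edge with $P$. The union of $P$ and $Q$ has fewer than $9m$ edges, so it is a tree. Hence $P\cap Q$ is a subpath of both. Let $r_Q$ be its length. Then $\xi_i(P)$ is the sum of $\pm r_Q$ over the $i$-segments $Q$, and all the signs are independent.

Each edge lies in $m$ segments, so $\sum_Qr_Q\le m^2$. Two consecutive edges of $P$ lie together in at most one segment, so $\sum_Q(r_Q-1)\le m$. As $r_Q\le m$, we obtain
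$$\sum_Qr_Q^2=\sum_Qr_Q+\sum_Qr_Q(r_Q-1)\le2m^2.$$
Apply Hoeffding's inequality to $\langle\sigma,\xi(P)\rangle$ for each $\sigma\in\{\pm1\}^m$. A union bound gives
$$\Pr\big[\|\xi(P)\|_1>\beta\big]\le2^me^{-\beta^2/(4m^2)}=2^mm^{-C^2m/4}.$$

This event depends on at most $m^2$ segments, which contain at most $8m^3$ edges in total. Each edge lies on at most $m^2(2m)^m$ paths of length at most $m$. So the event is mutually independent of the events for all but $\Delta\le 8m^5(2m)^m$ other paths.

The Lovász Local Lemma [2] states that such events can all be avoided if each has probability at most $1/(e(\Delta+1))$. This holds when $C$ is large enough. □

**The gadget.** The graph $D$ has vertex set $V(D_0)\times\mathbb Z_{4m}^m$. For each edge $uv$ of $D_0$ and each $z$, it has an edge between $(u,z)$ and $(v,z+\xi(u,v))$. Thus every path of $D_0$ has $(4m)^m$ disjoint *lifts* in $D$, one for each starting value of $z$. Let
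$$A_i=\{(v,z):z_i=0\},\qquad B_i=\{(v,z):z_i=2m\}.$$

To prove G1, note that $z_i$ increases by 1 at each step along a lift of a directed $i$-segment. Half of the lifts of the segment start with $z_i\in\{0,-1,\dots,-(2m-1)\}$. Each of these reaches $A_i$ within $2m-1$ steps, and reaches $B_i$ after $2m$ more. There are at least $|E(D_0)|/(8m)$ $i$-segments, and they are edge-disjoint. This gives at least
$$\frac{|E(D_0)|}{8m}\cdot\frac{(4m)^m}{2}=\frac{|E(D)|}{16m}$$
edge-disjoint paths from $A_i$ to $B_i$.

To prove G2, we may treat each component of the edge set separately and pass to a spanning tree. So consider a tree with $q$ edges that meets both $A_i$ and $B_i$ for $j\ge1$ values of $i$. Then $q\ge2m$. Take a walk of $2q$ steps that visits the whole tree. Cut it into pieces $P_1,P_2,\dots$ of at most $m$ steps, using at most $3q/m$ pieces. Write $\xi(P_r)$ for the vector of the projection of $P_r$ to $D_0$.

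Every vertex of the tree is within $m/2$ steps of an endpoint of a piece. Suppose the tree meets both $A_i$ and $B_i$. Then some two endpoints have $i$-th coordinates at cyclic distance at least $m$, and so $\sum_r|\xi_i(P_r)|\ge m$. Summing over $i$ and using Claim 3,
$$jm\le\sum_r\|\xi(P_r)\|_1\le\frac{3q}{m}\,\beta.$$
Hence $q\ge jm^2/(3\beta)=\Omega(j\sqrt{m/\log m})$. This proves Lemma 3.3, and with it Theorem 1. □

## 4. Gaps for a Single Source, Vertex Costs, and Sherali–Adams

Theorems 3 and 4 follow by changing the layer.

*Proof of Theorem 3.* Let $\Gamma_0$ consist of $L$ disjoint edges $u_zv_z$, for $z\in\Omega=\mathbb Z_L$. Let $\mathrm{In}(z)=\{u_z\}$ and $\mathrm{Out}(z)=\{v_z\}$. Use one block, consisting of the channels $(z,z)$. Properties P1–P3 hold with $y_e=1$ and $\gamma=1$.

Lemma 3.2 gives an instance with one source and gap at least $L/4$, for every $k\ge k_0=O(L\log^2L)$. It has $O(L\log L+k)$ vertices. Now take $L=\Theta(k/\log^2k)$. □

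In the problem with vertex costs, edges and terminals are free, and we pay for the other vertices that we use. The *flow relaxation* has a variable $x_v\in[0,1]$ for each vertex. For each demand pair it requires a flow of value $k$ that sends at most $x_v$ through every other vertex $v$, and at most 1 along every edge.

*Proof of Theorem 4.* By the integrality of minimum-cost flows, any one demand pair can be satisfied at cost at most the fractional optimum. This gives the upper bound.

For the lower bound, give cost 1 to the vertices of $\Gamma$ and cost 0 to all other vertices. Sections 3.1–3.3 apply with vertices of $\Gamma$ in place of its edges. Indeed, the paths in Lemma 3.1(b) use no vertex of $\Gamma$ outside the route, and Lemma 3.1(c) can be applied after the unbought vertices are deleted from $\Gamma$.

As the gadget, use the hypercube $\{0,1\}^m$, with $A_i=\{z:z_i=0\}$ and $B_i=\{z:z_i=1\}$. A random edge in direction $i$ connects these sets, and it uses each vertex with probability $y_v=2^{1-m}$. So each gadget contributes 2 to $c(y)$. If a vertex set connects $j$ of the pairs, then a spanning forest of its induced subgraph has edges in $j$ different directions. The set therefore has at least $j$ vertices, and $\gamma=1$.

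With the blocks of Section 3.3 we have $c(y)\le2^{d+1}N$. The gap is at least $L\cdot LM/(4c(y))=N^2\cdot2^{-O(d)}$, and we choose $d$ as before. □

We next consider the Sherali–Adams hierarchy [24]. Its $r$-th round multiplies each constraint by $\prod_{e\in I}x_e\prod_{e\in J}(1-x_e)$, for all disjoint $I,J$ with $|I|+|J|\le r$, and linearizes the result. The moments of a distribution on $\{0,1\}^E$ satisfy these constraints provided that every original constraint holds in expectation after conditioning on any possible values of at most $r$ variables.

**Corollary 4.1** *The instances of Theorem 1 have gap $k^{3/2-o(1)}$ or more even after $n^{1-o(1)}$ rounds of the Sherali–Adams hierarchy.*

*Proof.* Our fractional solution has the same value $\epsilon=16/(L|V(D)|)$ on every edge of $\Gamma$. Since $n=O(\ell\,2^dN|V(D)|+k)$, we have $n\epsilon\le 2^{O(d)}=n^{o(1)}$.

Consider the distribution that takes every free edge, and takes each edge of $\Gamma$ independently with probability $2\epsilon$. Its expected cost is twice that of the fractional solution. Let $r\le1/(2\epsilon)$.

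Fix a set-pair $W$, and let $b$ be the right-hand side of its constraint minus the number of free edges in $\delta(W)$. If $b\le0$, the constraint always holds. Otherwise $b\ge1$, and the expected number of chosen edges of $\Gamma$ in $\delta(W)$ is at least $2b$. Conditioning on $r$ variables lowers it by at most $2\epsilon r\le1$, so it remains at least $b$. □

## 5. Rounding When Few Vertices Can Fail

In this section we prove Theorem 2. A *unit flow* from $A$ to $B$ is a convex combination of paths from $A$ to $B$. We record it as a signed vector $g$ on the edges, relative to a fixed orientation. We use the following lemma, and prove it at the end of the section.

**Lemma 5.1** *In an undirected graph with edge costs, let $g_i$ be a unit flow between disjoint sets $A_i$ and $B_i$, for $i=1,\dots,m$. Let*
$$\Phi=\sum_ec_e\Big(\sum_ig_i(e)^2\Big)^{1/2}.$$
*Then some edge set of cost $O(\Phi\log^2(2m))$ connects $A_i$ to $B_i$ for every $i$.*

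**Links and Resistances.** Delete all edges with $x_e=0$. We may assume that $c(x)>0$, since otherwise we can take all remaining edges. A *link* is a path between two vertices of $U$ with no inner vertex in $U$.

Call a pair $(A,B)$ of disjoint subsets of $U$ *required* if it splits a demand pair and $|U\setminus(A\cup B)|<k$. There are at most $3^h$ required pairs. It suffices to find a subgraph that contains a link between $A$ and $B$ for each of them. To see this, suppose that a set $X\subseteq U$ with $|X|<k$ separates a demand pair $(s,t)$ in the subgraph. Let $A$ consist of the vertices of $U$ in the component of $s$, and let $B=U\setminus(A\cup X)$. Then $(A,B)$ is required and has no link.

Let $G'$ be obtained from $G$ by splitting each $u\in U$ into a set $V_u$ of leaves, one for each incident edge. Links between $u$ and $v$ correspond to paths between $V_u$ and $V_v$ in $G'$. Define
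$$R_{uv}=\min_g\sum_e\frac{c_e\,g(e)^2}{x_e},$$
where $g$ ranges over the unit flows from $V_u$ to $V_v$ in $G'$. If there is no such flow, let $R_{uv}=\infty$.

**Claim 4** *Every required pair $(A,B)$ satisfies $\sum_{u\in A,\,v\in B}1/R_{uv}\ge1/c(x)$, where $1/0=\infty$.*

*Proof.* We may assume that none of these resistances is zero. Let $X=U\setminus(A\cup B)$. By (LP), every cut between $A$ and $B$ in $G-X$ has capacity at least $k-|X|\ge1$ under $x$. So there is a convex combination of links from $A$ to $B$ that puts load at most $x_e$ on each edge $e$.

Let $w_{uv}$ be the total weight of the links from $u$ to $v$, and let $f_{uv}(e)$ be their load on $e$. Since $f_{uv}(e)\le x_e$,
$$\sum_{u,v}w_{uv}^2R_{uv}\le\sum_{u,v}\sum_e\frac{c_ef_{uv}(e)^2}{x_e}\le\sum_ec_e\sum_{u,v}f_{uv}(e)\le c(x),$$
where the sums run over the pairs with $w_{uv}>0$. By the Cauchy–Schwarz inequality,
$$1=\Big(\sum_{u,v}w_{uv}\Big)^2\le c(x)\sum_{u,v}\frac1{R_{uv}}.\qquad\square$$

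**Pair Sampling.** Select each pair $\{u,v\}\subseteq U$ with finite $R_{uv}$ independently, with probability $\min\{1,\,3h\,c(x)/R_{uv}\}$. By Claim 4, the probability that no selected pair joins the two sides of a given required pair is at most $e^{-3h}$. The expected total resistance of the selected pairs is at most $\binom h2\cdot3h\,c(x)$.

We have $3^he^{-3h}<1/2$. Together with Markov's inequality, this shows that some outcome joins the two sides of every required pair and has total resistance at most $3h^3c(x)$.

Let $g_1,\dots,g_m$ be the minimizing flows of the selected pairs, where $m\le h^2$. By the Cauchy–Schwarz inequality,
$$\Phi\le\Big(\sum_ec_ex_e\Big)^{1/2}\Big(\sum_i\sum_e\frac{c_e\,g_i(e)^2}{x_e}\Big)^{1/2}\le\sqrt3\,h^{3/2}c(x).$$
Lemma 5.1, applied in $G'$, provides a link for every selected pair at total cost $O(h^{3/2}\log^2h)\,c(x)$. This is the upper bound in Theorem 2.

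For the lower bound, take the instances of Theorem 1 with the set $U$ of Lemma 3.1, so that $h<4k$. The analysis of integral solutions in Section 3.2 used only separators inside $U$. Hence the loss on these instances is at least $h^{3/2-o(1)}$.

It remains to prove the lemma.

*Proof of Lemma 5.1.* Let $b_i(v)$ be the net outflow of $g_i$ at $v$. It is nonnegative on $A_i$, where it sums to 1. It is nonpositive on $B_i$, and zero elsewhere.

Take one copy of the graph for each $\sigma\in\{\pm1\}^m$, and put the flow $2^{-m}\sum_i\sigma_ig_i$ on that copy. Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $i$, with $\sigma_i=-1$. For each vertex $v$, send $2^{-m}b_i(v)$ units from $(v,\sigma)$ to $(v,\sigma')$ along a new edge of cost zero. A negative amount is sent in the opposite direction.

The net outflow at $(v,\sigma)$ is $2^{-m}\sum_i\sigma_ib_i(v)$ inside its copy, and the negative of this amount on the new edges. So we have a circulation. Decompose it into directed cycles $Z$, with weights $\lambda_Z>0$, that follow the direction of the flow. Then
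$$\sum_Z\lambda_Z\,c(Z)=\sum_ec_e\,\mathbb E_\sigma\Big|\sum_i\sigma_ig_i(e)\Big|\le\Phi.$$

Along a cycle, coordinate $i$ changes from $-1$ to $+1$ only at vertices of $A_i$. It changes back only at vertices of $B_i$. An *$i$-interval* is the part of a cycle from a change of the first kind to the next change of the second kind. It projects to a walk from $A_i$ to $B_i$, so it suffices to buy one $i$-interval for each $i$.

Give each interval the weight of its cycle. The $i$-intervals have total weight $2^{m-1}\cdot2^{-m}=1/2$, and those on the same cycle are disjoint. If $\Phi=0$, all intervals are free and we are done. Otherwise, the $i$-intervals of cost more than $4\Phi$ have total weight at most $1/4$.

For each $i$ that has an interval of cost at most $\Phi/m$, buy one such interval. This costs at most $\Phi$ in total. For every remaining $i$, the $i$-intervals with cost in $(\Phi/m,4\Phi]$ have total weight at least $1/4$.

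Let $K=8\ln(4m)$, and consider the $O(\log(2m))$ *scales* $r=4\Phi,2\Phi,\Phi,\dots$ that exceed $\Phi/m$. View each cycle $Z$ as a circle of length $c(Z)$. For each scale $r$, independently place a Poisson process of rate $K\lambda_Z/r$ on this circle. For each point of the process, buy the edges of $Z$ that lie entirely within distance $r$ of the point. This costs at most $2r$ per point, so the expected cost of a scale is at most $2K\Phi$.

An interval of $Z$ with cost in $(r/2,r]$ is bought whenever it contains a point of scale $r$. The expected number of such points is at least $K\lambda_Z/2$. For a remaining index $i$, the total number of such points over its intervals is therefore Poisson with mean at least $K/8$. So $A_i$ is left unconnected to $B_i$ with probability at most $1/(4m)$.

With probability at least $3/4$, all pairs are connected. With probability at least $1/2$, the cost is at most twice its expectation, which is $O(\Phi\log^2(2m))$. Some outcome has both properties. □

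## APPENDIX

*Proof of Lemma 2.2.* Let $x$ be feasible for (LP). Choose each edge independently with probability $\min\{1,16nx_e\}$.

Fix a set-pair $W$. Let $b$ be the right-hand side of its constraint, minus the number of edges of $\delta(W)$ that are chosen with probability 1. If $b\le0$, the constraint is satisfied. Otherwise $b\ge1$, and the other edges of $\delta(W)$ have total value at least $b$. The number of them that are chosen has mean at least $16nb$. By the Chernoff bound, it is less than $b$ with probability at most $e^{-2n}$.

There are at most $3^n$ set-pairs, so all constraints hold with probability more than $1/2$. In that case the chosen edges are feasible, by Menger's theorem. By Markov's inequality, their cost is at most $32n\,c(x)$ with probability at least $1/2$. Hence some outcome is feasible and has at most this cost. □
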